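# Time-Uniform Inference with LinUCB: Iterated-Logarithm Laws and an Exact Regret–Accuracy Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Tan and Wei showed that LinUCB on the unit ball has a stable design when its radius is at most polylogarithmic and much larger than $\sqrt{\log\log T}$. We study the boundary of this regime along one infinite run, in fixed dimension $d\ge2$, with a unit-norm parameter and Gaussian noise of variance $\sigma^2$. If the radius satisfies $\beta_t^2\sim b\sigma^2\log\log t$ with $0<b<\infty$, the design almost surely fails to settle at their deterministic benchmark. For $b\ge(d+1)/(d-1)$ we find the exact limsup constants of the regret, the estimation error and the trace of the projected design. We then prove a lower bound linking the constants of regret and error, valid for every policy and estimator at almost every parameter. LinUCB meets it with equality. These values of $b$ trace the entire Pareto frontier, and every smaller $b$ is worse on both counts than $b=(d+1)/(d-1)$.

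## 1 Introduction

An adaptive experiment is often monitored for as long as it runs. Its guarantees should then hold along the whole trajectory, including the rare rounds at which the accumulated noise is unusually large. We study this requirement in the linear bandit model
$$r_t=\langle a_t,\theta^\star\rangle+\epsilon_t,\qquad \|a_t\|\le1,\quad\|\theta^\star\|=1. \tag{1}$$

Fan, Tan and Wei (2025) described the design that LinUCB produces in this model. With radius $\beta$, one eigenvector aligns with $\theta^\star$ and the other eigenvalues follow $\sqrt{2\beta^2t/(d+1)}$. Their description holds simultaneously over the rounds after a burn-in, and its error vanishes when $\beta\gg\sqrt{\log\log T}$. A larger radius buys accuracy and stability at the cost of regret. This raises the question:

> *How small can the radius be if the guarantees are to hold at all large times, and can any other algorithm do better?*

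### 1.1 Prior art

Fan et al. (2025) fix a horizon $T$ and a radius $\beta$ with $d^2(\sigma\sqrt{d+\log\log T}+1)\ll\beta=O(\mathrm{polylog}\,T)$. They prove a central limit theorem and bound the self-normalized error by $O(\sigma\sqrt{d+\log\log T}+1)$. For fixed $d$ and $\sigma$, their bound on the relative error of the design has order $(\log\log T/\beta^2)^{1/4}$. They give no converse.

Ben Yahmed et al. (2026) show that every fixed positive radius gives sublinear regret on smooth, strongly convex action sets. On the ball their best bound is $O(d\sqrt{T\log T})$, up to iterated logarithms. Güçlü et al. (2026) also derive regret bounds from eigenvalue growth.

For lower bounds, Rusmevichientong and Tsitsiklis (2010) prove expected regret $\Omega(d\sqrt T)$. Banerjee et al. (2023) show that regret $O(\sqrt T)$ forces the expected design to grow in every direction. Ma, Cai and Wei (2026), following Simchi-Levi and Wang (2023), determine the trade-off between expected regret and confidence-interval length at a fixed horizon. Their rates are sharp up to constants and are attained by purpose-built procedures. These results neither identify almost-sure constants nor decide whether LinUCB is efficient.

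### 1.2 Our contributions

Let $L_t=\log\log\max(t,16)$. For a policy with regret $R_t$ and estimators $\check\theta_t$, define
$$\mathsf R=\limsup_{t\to\infty}\frac{R_t}{\sigma\sqrt{2tL_t}},\qquad 
\mathsf A=\limsup_{t\to\infty}\frac{\|\check\theta_t-\theta^\star\|^2}{\sigma\sqrt{2L_t/t}}. \tag{2}$$
The following statements assume Gaussian noise and fixed $d\ge2$.

- **Exact laws for LinUCB (Theorem 1).** Let $\beta_t^2\sim b\sigma^2L_t$ be nondecreasing, with $(d+1)/(d-1)\le b<\infty$. The limsup of the relative overshoot in the trace of the projected design is exactly $(d+1)/((d-1)b)$. We also find $\mathsf R$ and $\mathsf A$.

- **A matching lower bound (Theorem 2).** For every policy and estimator and almost every $\theta^\star$, almost surely
$$\mathsf R\ge\frac12\Big(\frac{d-1}{\mathsf A}+\mathsf A\Big)\qquad\text{whenever }\mathsf A\le\sqrt{d-1}.$$
LinUCB attains every finite point of this curve by a choice of $b$ alone.

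- **The threshold for pathwise stability (Corollary 2).** For the regular radii of Assumption 2, the eigenstructure found by Fan et al. holds in the limit along the whole run if and only if $\beta_t^2/L_t\to\infty$. At almost every $\theta^\star$, no policy with regret $O(\sqrt{tL_t})$ has this eigenstructure.

### 1.3 Other related works

**Stability and inference.** The stability condition is due to Lai and Wei (1982). Khamaru and Zhang (2024) verify it for UCB. Shen et al. (2026) and Liu et al. (2026) give further inference results for LinUCB. Praharaj and Khamaru (2025) and Chen and Lu (2026) study its conflict with minimax regret for finitely many arms.

**Techniques.** Our compactness argument follows the idea of Strassen's (1964) functional law. Bounding a cost by the energy of a disturbance is the viewpoint of $H^\infty$ estimation (Hassibi et al., 1996). Stopping at an information budget appears in Lattimore and Szepesvári (2020, Chapter 24). Our infinite-horizon change of measure is an instance of the criterion of Kabanov et al. (1977). The eigenvalue benchmark and the farthest-point description of the action are taken from Fan et al., but our proofs do not rely on their theorems.

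### 1.4 Organization and notation

Section 2 sets up the problem and Section 3 states the results. Section 4 describes the limiting dynamics of the design. Proofs are in the appendices.

We write $k=d-1$ and $\|x\|_S^2=x^\top Sx$. Unsubscripted norms are Euclidean or spectral. In almost-sure statements, constants may depend on the sample path. The notation $\widetilde O$ also hides a deterministic power of $\log t$.

## 2 Preliminaries

### 2.1 Stochastic linear bandits

Let $\mathcal F_t$ be generated by the policy's random seed and the first $t$ rounds of (1). The action $a_t$ is $\mathcal F_{t-1}$-measurable, and an estimator $\check\theta_t\in\mathbb R^d$ is $\mathcal F_t$-measurable. Both may use $\sigma$ and the fact that $\|\theta^\star\|=1$. The regret is $R_t=\sum_{i\le t}(1-\langle a_i,\theta^\star\rangle)$.

### 2.2 The LinUCB algorithm

Set
$$\Lambda_t=I_d+\sum_{i\le t}a_ia_i^\top,\qquad \bar\theta_t=\Lambda_t^{-1}\sum_{i\le t}a_ir_i,\qquad \hat\theta_t=\bar\theta_t/\|\bar\theta_t\|,$$
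where $\hat\theta_t$ is any unit vector if $\bar\theta_t=0$. LinUCB plays
$$a_{t+1}\in\arg\max_{\|a\|\le1}\ \langle a,c_t\rangle+\beta_t\|a\|_{\Lambda_t^{-1}},$$
with any measurable tie-breaking rule. The choice $c_t=\hat\theta_t$ is the anytime form of the algorithm of Fan et al., and $c_t=\bar\theta_t$ is the standard algorithm. Our results cover both.

### 2.3 Pathwise stability

Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$ be the eigenvalues of $\Lambda_t$. Let $\widetilde\Lambda_t=U^\top\Lambda_tU$, where the columns of $U$ are an orthonormal basis of $(\theta^\star)^\perp$. Put
$$\lambda_t^\star=\beta_t\sqrt{2t/(d+1)},\qquad W_t=\|\bar\theta_t-\theta^\star\|_{\Lambda_t}.$$

**Definition 1.** A sample path is *stable at scale $(\lambda_t)$* if $\widetilde\Lambda_t/\lambda_t\to I_k$ and $\lambda_{t,i}/\lambda_t\to1$ for all $i\ge2$.

Fan et al. obtain these two limits in probability at scale $\lambda^\star_T$.

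## 3 Main results

### 3.1 Assumptions

**Assumption 1 (noise).** For all $t$ and all $\lambda\in\mathbb R$, $\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$, where $\sigma>0$. We call the noise *Gaussian* if each $\epsilon_t$ is conditionally $\mathcal N(0,\sigma^2)$.

**Assumption 2 (radius).** The sequence $(\beta_t)_{t\ge0}$ is deterministic, positive and nondecreasing. It satisfies $\beta_{2t}/\beta_t\to1$, $\beta_t=O(\mathrm{polylog}\,t)$ and $\beta_t^2/(\sigma^2L_t)\to b\in(0,\infty]$.

Throughout, $\kappa=(d+1)/b$ and $b_\star=(d+1)/(d-1)$. Thus $b\ge b_\star$ means $\kappa\le k$.

### 3.2 Main theorems: iterated-logarithm laws and the frontier

**Theorem 1 (iterated-logarithm laws for LinUCB).** *Let the noise be Gaussian and let Assumption 2 hold with $b<\infty$. For every unit vector $\theta^\star$, the following hold almost surely.*

*(i) If $b\ge b_\star$, then*
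$$\limsup_t\frac{\operatorname{tr}\widetilde\Lambda_t}{\lambda_t^\star}=\limsup_t\frac{2R_t}{\lambda_t^\star}=d-1+\kappa, \tag{3}$$
$$\limsup_t\frac{\lambda_t^\star\|\hat\theta_t-\theta^\star\|^2}{2\sigma^2L_t}=1,\qquad 
\kappa\le\limsup_t\big\|\widetilde\Lambda_t/\lambda_t^\star-I_k\big\|\le2\kappa. \tag{4}$$

*(ii) For every $b\in(0,\infty)$, the lower bounds in (3) and (4) hold, both ratios in (3) have liminf $d-1$, and*
$$\limsup_t\frac{W_t^2}{2\sigma^2L_t}=1. \tag{5}$$

*The upper bounds in (3)–(5), in their stated ranges of $b$, need only Assumption 1 on the noise.*

To state the converse, define
$$F(\zeta)=\inf_{0<z\le\zeta}\frac12\Big(\frac{k}{z}+z\Big)=
\begin{cases}\frac12(k/\zeta+\zeta),&0<\zeta\le\sqrt k,\\ \sqrt k,&\sqrt k\le\zeta\le\infty,\end{cases}
\qquad F(0)=\infty .$$

**Theorem 2 (regret–accuracy lower bound).** *Let the noise be Gaussian, and fix any policy and any sequence of estimators. For almost every $\theta^\star$ on the unit sphere, $\mathsf R\ge F(\mathsf A)$ almost surely.*

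An exceptional set is unavoidable, since a constant policy has zero regret at one parameter.

**Corollary 1 (LinUCB traces the frontier).** *In the setting of Theorem 1, take $\check\theta_t=\hat\theta_t$. If $b\ge b_\star$, then almost surely*
$$\mathsf A=\sqrt{(d+1)/b},\qquad \mathsf R=F(\mathsf A).$$
*If $b<b_\star$, then $\mathsf A$ and $\mathsf R$ both exceed $\sqrt{d-1}$, their common value at $b=b_\star$.*

**Corollary 2 (threshold for pathwise stability).**

*(i) Under Assumptions 1 and 2 with $b=\infty$, LinUCB is almost surely stable at scale $\lambda_t^\star$.*

*(ii) With Gaussian noise and Assumption 2 with $b<\infty$, this has probability zero for every $\theta^\star$. For any deterministic radius with $1\lesssim\beta_t\lesssim\sqrt{L_t}$, it has probability zero for almost every $\theta^\star$.*

*(iii) With Gaussian noise, any policy and almost every $\theta^\star$, the probability is zero that the path both has $R_t=O(\sqrt{tL_t})$ and is stable at some scale.*

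We add three remarks.

**Size of the instability.** By (4), the limsup relative error of the design has exact order $1/b$ for $b\ge b_\star$. The corresponding fixed-horizon bound of Fan et al. has order $b^{-1/4}$. Their central limit theorem concerns one prescribed round and is not contradicted by Corollary 2.

**Spherical confidence sets survive.** Let $b_\star\le b<\infty$. By (4), the ball around $\hat\theta_t$ with squared radius $2c\sigma^2L_t/\lambda_t^\star$ contains $\theta^\star$ for all large $t$ if $c>1$, and misses it infinitely often if $c<1$. A stable design would give the same constant.

**The regret-optimal radius can be invalid.** By (5), the ellipsoid $\{\theta:\|\theta-\bar\theta_t\|_{\Lambda_t}\le\beta_t\}$ misses $\theta^\star$ infinitely often if $b<2$, and only finitely often if $b>2$. The value $b_\star$ is below $2$ exactly when $d\ge4$.

### 3.3 Technical overview

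Twice the regret is roughly the trace of the centered design plus $t$ times the squared error of the average action. Suppose the bulk eigenvalues equal $\lambda$ and the average action tracks the estimator. At the worst times this gives $2R_t\approx k\lambda+2\sigma^2tL_t/\lambda$, which is the frontier.

When $b<\infty$, neither supposition is available. Noise and bonus have the same order, and the action depends discontinuously on the data. We therefore pass to deterministic limit paths driven by an arbitrary disturbance of energy at most $\kappa$. A potential function shows that, for $\kappa\le k$, the worst disturbance is one that imitates a different linear parameter.

For Theorem 2, we reveal $\theta^\star$ in steps of rapidly decreasing length. With non-summable probability, the noise hides the latest step until the policy has spent a prescribed exploration budget. The policy then either pays for both the budget and the hidden error, or reports an inaccurate estimate.

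## 4 Pathwise evolution of cumulative covariance

Assumptions 1 and 2 hold in this section, and coordinates are chosen so that $\theta^\star=e_1$. We first identify the right scales.

**Proposition 1.** *Almost surely there is $C<\infty$ such that $\lambda_{t,d}\ge\lambda_t^\star/C$ and $\|a_t-\theta^\star\|^2\le C\lambda_t^\star/t$ for all $t\ge1$.*

**Rescaling.** For a horizon $T$, put
$$\varrho^2=\frac{\lambda_T^\star}{T},\qquad n_T=\frac{T\varrho^4}{2\sigma^2},\qquad \Gamma=\operatorname{diag}(1,\varrho I_k),\qquad \phi_t=\Gamma^{-1}a_t=(a_{t,1},x_t).$$
Note that $L_T/n_T\to\kappa$. For $s\in[0,1]$, define
$$\mu^T=\frac1T\sum_{t\le T}\delta_{(t/T,\,x_t)},\qquad A^T_s=\frac1T\sum_{t\le sT}\phi_t\phi_t^\top,\qquad m^T_s=\frac1{\lambda_T^\star}\sum_{t\le sT}\phi_t\epsilon_t .$$

**Limit objects.** Let $\mu(ds,dx)=ds\,\mu_s(dx)$, where each $\mu_s$ is a probability measure on $\mathbb R^k$, and let $f\in L^2(\mu)$. Write $\phi(x)=(1,x)$, and let $\int_0^s$ denote integration over $(0,s]\times\mathbb R^k$. For $p=(p_0,y)\in\mathbb R\times\mathbb R^k$, set
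$$A_s=\int_0^s\phi\phi^\top d\mu,\quad m_s=\int_0^s\phi f\,d\mu,\quad \bar x_s=\frac1s\int_0^sx\,d\mu,\quad S_s=\int_0^s(x-\bar x_s)(x-\bar x_s)^\top d\mu,$$
$$D_s(y)=\int_0^s\|x-y\|^2d\mu,\qquad E_s(p)=\int_0^s(f-p^\top\phi)^2d\mu .$$
The minimizer of $E_s$ is $\hat p_s=A_s^{-1}m_s$. Call its last $k$ coordinates $\hat y_s$. The minimum $\mathcal E_s=E_s(\hat p_s)$ is nondecreasing in $s$, and
$$D_s(y)=\operatorname{tr}S_s+s\|y-\bar x_s\|^2,\qquad 
E_s(p)=\mathcal E_s+\|y-\hat y_s\|_{S_s}^2+s\big((p-\hat p_s)^\top\phi(\bar x_s)\big)^2. \tag{6}$$

**Definition 2.** Let $B=(k+2)/2$. The pair $(\mu,f)$ is a *fluid path* if:

- **(F1)** For some $C$, $\|x\|\le Cs^{-1/4}$ holds $\mu$-a.e., and $S_s\succeq C^{-1}\sqrt s\,I_k$ for all $s\in(0,1]$.
- **(F2)** For $\mu$-a.e. $(s,x)$, the point $x$ maximizes $z\mapsto-\frac12\|z\|^2+\hat y_s^\top z+\sqrt B\,\|\phi(z)\|_{A_s^{-1}}$ over $\mathbb R^k$.

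**Proposition 2 (limit points).** *Almost surely, every sequence of horizons tending to infinity has a subsequence along which $(A^T,m^T)\to(A,m)$ uniformly, for a fluid path with $E_1(0)\le\kappa$. Along this subsequence,*
$$\frac{\widetilde\Lambda_T}{\lambda_T^\star}\to S_1+\bar x_1\bar x_1^\top,\qquad \frac{2R_T}{\lambda_T^\star}\to D_1(0),\qquad \lambda_T^\star\Lambda_T^{-1}\to\operatorname{diag}(0,S_1^{-1}),$$
$$\frac{\lambda_T^\star\|\hat\theta_T-\theta^\star\|^2}{2\sigma^2n_T}\to\|\hat y_1\|^2,\qquad \frac{W_T^2}{2\sigma^2n_T}\to\hat p_1^\top A_1\hat p_1=E_1(0)-\mathcal E_1 .$$

The next statement is deterministic and is the core of the analysis.

**Proposition 3 (energy inequality).** *Let $K=1.49k$. Every fluid path satisfies the following for $s\in(0,1]$.*

*(a) $\det S_s\ge s^{k/2}$, and hence $\operatorname{tr}S_s\ge k\sqrt s$.*

*(b) If $\mathcal E_s\le k$, then $D_s(y)\le\sqrt s\,(k+E_s(p))$ for every $p=(p_0,y)$ with $E_s(p)\le K$.*

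*(c) If $m_{s'}=A_{s'}p$ for all $s'\le s$ and a fixed $p=(p_0,y)$, then $S_s=\sqrt s\,I_k$ and $\bar x_s=y$.*

Finally, the paths giving equality in (b) do occur.

**Proposition 4 (attainment).** *Let the noise be Gaussian, let $b<\infty$, and fix $y\in\mathbb R^k$ with $\|y\|^2<\kappa$. Almost surely, one of the limits in Proposition 2 has $S_1=I_k$, $\bar x_1=\hat y_1=y$ and $\hat p_1^\top A_1\hat p_1=\|y\|^2$.*

## 5 Conclusion and future work

For Gaussian noise in fixed dimension, the scale $\sqrt{\log\log t}$ in the analysis of Fan et al. is the true boundary for pathwise stability. On that boundary LinUCB loses stability. For $b\ge b_\star$ it nevertheless achieves an optimal trade-off between almost-sure regret and accuracy, including constants.

For $b<b_\star$ we show that LinUCB is dominated, but we do not determine $\mathsf R$ or $\mathsf A$. Finite-time versions, growing dimension and other curved action sets are also not treated here.

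## Appendix A. Technical preparations

The first lemma is the usual trust-region condition (Moré and Sorensen, 1983).

**Lemma 1.** *Let $q$ be a quadratic function with $\nabla q(u)=0$. Suppose $u$ lies on the boundary of a nondegenerate ellipsoid and $q\le q(u)$ on that boundary. Then $\nabla^2q\preceq0$.*

*Proof.* We have $q(u')-q(u)=\frac12(u'-u)^\top\nabla^2q\,(u'-u)$. Every non-tangent line through $u$ meets the boundary again, and the directions of these lines are dense. ∎

**Lemma 2 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let Assumption 1 hold and fix a deterministic $V\succ0$. Put $V_t=V+\sum_{i\le t}a_ia_i^\top$ and $\eta_t=\sum_{i\le t}a_i\epsilon_i$. With probability at least $1-\delta$, for all $t$,*
$$\|\eta_t\|_{V_t^{-1}}^2\le\sigma^2\log(\det V_t/\det V)+2\sigma^2\log(1/\delta).$$

Since $\bar\theta_t-\theta^\star=\Lambda_t^{-1}(\eta_t-\theta^\star)$, we have $W_t\le\|\eta_t\|_{\Lambda_t^{-1}}+1$. Taking $V=I_d$ gives $W_t^2=O(\log t)$ almost surely, for any policy.

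We also use three standard martingale facts (Durrett, 2019, Chapter 4).

- **(M1)** If $G_j\in\mathcal G_j$ and $\sum_j\mathbb P(G_j\mid\mathcal G_{j-1})=\infty$ a.s., then $G_j$ occurs infinitely often a.s.
- **(M2)** A square-integrable martingale converges a.s. on the event that its predictable quadratic variation stays bounded.
- **(M3)** If $\widetilde{\mathbb P}\ll\mathbb P$ on each $\sigma$-field of a filtration, the densities converge $\mathbb P$-a.s. to some $X$, and $\widetilde{\mathbb P}(G)\ge\mathbb E[X1_G]$ on the generated $\sigma$-field.

**The LinUCB action.** Let $M_t$ be the maximal index at time $t$, and let $w_t=\|a_{t+1}\|_{\Lambda_t^{-1}}\le1$. The index is positively homogeneous with a positive maximum, so $\|a_{t+1}\|=1$. Exchanging maxima gives
$$M_t=\max\{\|c_t+h'\|:\|h'\|_{\Lambda_t}\le\beta_t\}.$$
The vector $h=\beta_t\Lambda_t^{-1}a_{t+1}/w_t$ has $\|h\|_{\Lambda_t}=\beta_t$ and $\langle a_{t+1},c_t+h\rangle=M_t$. Hence $c_t+h=M_ta_{t+1}$.

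Apply Lemma 1 to $q(h')=\frac{\beta_t}{w_tM_t}\|c_t+h'\|^2-\|h'\|_{\Lambda_t}^2$. This yields $w_t\ge\beta_t/(M_t\lambda_{t,d})$, a bound that appears up to a constant in Ben Yahmed et al. (2026). Since $\log(1+w^2)\ge w^2/2$ for $w\le1$, we get for $t'<t$
$$\log\frac{\det\Lambda_t}{\det\Lambda_{t'}}\ge\frac{(t-t')\beta_{t'}^2}{2\lambda_{t,d}^2\max_{i<t}M_i^2}. \tag{7}$$
Normalizing a vector at most doubles its distance to $\theta^\star$. Therefore
$$\max\big\{|M_t-1|,\ \tfrac12\|a_{t+1}-\theta^\star\|\big\}\le(2W_t+\beta_t)/\sqrt{\lambda_{t,d}} . \tag{8}$$

## Appendix B. Proof of Theorem 1 and the corollaries

**Step 1: upper bounds.** Take any limit in Proposition 2 and drop the index $s=1$. The inequality $\hat p^\top A\hat p\le\kappa$ gives the upper bound in (5). Proposition 3(a) gives $D(0)\ge k$.

Now suppose $\kappa\le k$. Proposition 3(b) at $p=0$ gives $D(0)\le k+\kappa$. As $D(0)=\operatorname{tr}(S+\bar x\bar x^\top)$, this is the upper bound in (3).

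Let $\ell=\lambda_{\min}(S)$. Choose $y$ so that $y-\hat y$ is a bottom eigenvector of $S$ with squared length $(K-\mathcal E)/\ell$, signed so that $\|y-\bar x\|^2\ge(K-\mathcal E)/\ell$. With the optimal $p_0$ we have $E(p)=K$. By (6) and Proposition 3, $k+(K-\mathcal E)/\ell\le k+K$. Thus
$$\ell\ge1-\frac{\mathcal E}K,\qquad \|\hat y\|^2\le\frac{\kappa-\mathcal E}{\ell}\le\frac{K(\kappa-\mathcal E)}{K-\mathcal E}\le\kappa .$$
Both $S$ and $S+\bar x\bar x^\top$ have trace at most $k+\kappa$ and eigenvalues at least $1-\kappa/K$. Their eigenvalues therefore lie in $[1-\kappa/K,\,1+2\kappa]$. This proves the upper bounds in (4).

**Step 2: lower bounds.** Apply Proposition 4 to a sequence of vectors with $\|y\|^2\uparrow\kappa$. The limits have $S+\bar x\bar x^\top=I_k+yy^\top$, which gives all the lower bounds. The choice $y=0$ gives the liminf. ∎

**Proof of Corollary 1.** Substitute $\lambda_t^\star\sim\sigma\sqrt{2tL_t/\kappa}$ into Theorem 1. This gives $\mathsf A\ge\sqrt\kappa$ and $\mathsf R\ge(k+\kappa)/(2\sqrt\kappa)$, with equality when $\kappa\le k$. Both bounds exceed $\sqrt k$ when $\kappa>k$. ∎

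**Proof of Corollary 2.** For (i), the eigenvalue bounds of Step 1 with $\kappa=0$ show that every limit has $S=S+\bar x\bar x^\top=I_k$. Proposition 2 then gives both limits in Definition 1.

For (iii), let $v_t$ be a top unit eigenvector of $\Lambda_t$, signed so that $\langle v_t,\sum_{i\le t}a_i\rangle\ge0$. Then
$$\operatorname{tr}\widetilde\Lambda_t-\sum_{i\ge2}\lambda_{t,i}=\lambda_{t,1}-\theta^{\star\top}\Lambda_t\theta^\star\ge(\lambda_{t,1}-\lambda_{t,2})\big(1-\langle v_t,\theta^\star\rangle^2\big).$$
Also $\lambda_{t,2}\le\operatorname{tr}\widetilde\Lambda_t\le k+2R_t$ and $\lambda_{t,1}\ge t-2R_t$. On a stable path with $\mathsf R<\infty$, the left side of the display is $o(\sqrt{tL_t})$, and the average action tends to $\theta^\star$. So the estimator $v_t$ has $\mathsf A=0$ while $\mathsf R<\infty$. Theorem 2 gives this event probability zero.

The first claim in (ii) follows from Theorem 1(ii). For the second, stability at scale $\lambda_t^\star$ and (8) give $a_t\to\theta^\star$. Then $2R_t\sim\operatorname{tr}\widetilde\Lambda_t=O(\sqrt{tL_t})$, and (iii) applies. ∎

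## Appendix C. Proof of Theorem 2

Fix $\zeta>0$ and $\varepsilon\in(0,1)$. We show that, for uniformly distributed $\theta^\star$,
$$\mathbb P\big(\mathsf A<\zeta,\ \mathsf R<(1-\varepsilon)^2F(\zeta)\big)=0. \tag{9}$$
Taking rational $\zeta$ and $\varepsilon$ and using Fubini's theorem proves the claim on $\{\mathsf A<\infty\}$. To cover $\mathsf A=\infty$, apply this to the average action $\bar a_t$. Since $\|\bar a_t-\theta^\star\|^2\le2R_t/t$, its accuracy constant is at most $2\mathsf R$. Hence $\mathsf R\ge\sqrt k$ almost surely.

**Step 1: a multiscale prior.** Let $T_0=0$, $T_j=(j!)^8$ and $l_j=L_{T_j}\sim\log j$. Block $j$ is $(T_{j-1},T_j]$. Put
$$\rho_j^2=\min\big\{\tfrac14,\ \zeta\sigma\sqrt{2l_j/T_j}\big\}.$$
Draw $\theta_0$ uniformly on the sphere, and set $\theta_j=\sqrt{1-\rho_j^2}\,\theta_{j-1}+\rho_j\xi_j$, where $\xi_j$ is a uniform unit vector in $\theta_{j-1}^\perp$. By rotation invariance, $\theta^\star=\lim_j\theta_j$ is uniform. Moreover $\delta_j:=\|\theta_j-\theta^\star\|=O(\rho_j/j^2)$.

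Let $\widetilde{\mathbb P}$ be the law under which the rewards in block $j$ have mean $\langle a_t,\theta_j\rangle$. Let $\mathcal G_j$ be generated by $\theta_0,\dots,\theta_j$ and $\mathcal F_{T_j}$. Under $\widetilde{\mathbb P}$, the vector $\xi_j$ is still uniform given $\mathcal G_{j-1}$.

**Step 2: hiding one step.** Take $j$ large and condition on $\mathcal G_{j-1}$. Write $o=\theta_{j-1}$, $\rho=\rho_j$, $\xi=\xi_j$, $c=\sqrt{1-\rho^2}$ and
$$H=(1-\varepsilon)^2k\sigma^2l_j/\rho^2 .$$
Let $\tau$ be the first time in the block at which the block's running sum of $1-\langle a_t,o\rangle$ reaches $H$. In that case we say that the budget is *spent*. If there is no such time, put $\tau=T_j$.

Sums below run over $T_{j-1}<t\le\tau$. Let $y_t$ be the projection of $a_t$ onto $o^\perp$. Since $\|y_t\|^2\le2(1-\langle a_t,o\rangle)$, we have $\sum\|y_t\|^2\le2(H+2)$. Set $Z=\sum y_t(r_t-c\langle a_t,o\rangle)$. Let $w=\sum a_t$ if the budget is spent, and $w=\check\theta_{T_j}$ otherwise. Define $G_j\in\mathcal G_j$ by the three conditions
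$$\|Z\|^2\le4\sigma^2(H+2),\qquad \sum\langle\xi,y_t\rangle^2\le\frac{2(H+2)}{(1-\varepsilon)k},\qquad\langle\xi,w\rangle\le0 .$$

Let $\mathbb Q$ be the conditional law under which the block's rewards have mean $c\langle a_t,o\rangle$. Under $\mathbb Q$, the vector $\xi$ is independent of the trajectory. By Markov's inequality, the first condition has probability at least $1/2$. Given the trajectory, the second has probability at least $\varepsilon$, again by Markov's inequality, and it is invariant under $\xi\mapsto-\xi$. Hence $\mathbb Q(G_j)\ge\varepsilon/4$.

The event $G_j$ depends only on $\xi$ and the history up to $\tau$. On $G_j$, the log-likelihood ratio of $\widetilde{\mathbb P}$ to $\mathbb Q$ at time $\tau$ is
$$\frac{\rho\langle\xi,Z\rangle}{\sigma^2}-\frac{\rho^2}{2\sigma^2}\sum\langle\xi,y_t\rangle^2\ge-(1-\varepsilon)l_j-O(\sqrt{l_j}).$$
Thus $\widetilde{\mathbb P}(G_j\mid\mathcal G_{j-1})\ge j^{-1+\varepsilon-o(1)}$, with a deterministic $o(1)$. By (M1), $G_j$ occurs infinitely often $\widetilde{\mathbb P}$-a.s.

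**Step 3: returning to the true law.** For $\|a\|\le1$,
$$|\langle a,\theta_j-\theta^\star\rangle|\le\delta_j\|a-\theta^\star\|+\delta_j^2/2,\qquad\|a-\theta^\star\|^2\le2(1-\langle a,\theta^\star\rangle). \tag{10}$$
Work in the filtration generated by the whole sequence $(\theta_j)$ and $\mathcal F_t$. The density of $\widetilde{\mathbb P}$ with respect to $\mathbb P$ is $\exp(N_t-\langle N\rangle_t/2)$, where $N$ has increments $\sigma^{-2}\langle a_t,\theta_j-\theta^\star\rangle\epsilon_t$ in block $j$. On $\{\mathsf R<\infty\}$, (10) gives
$$\sigma^2\langle N\rangle_\infty\le\sum_j\big(4R_{T_j}\delta_j^2+T_j\delta_j^4\big)=\sum_jO(l_j/j^4)<\infty .$$
By (M2), the density has a positive limit on this event. By (M3), $G_j$ occurs infinitely often $\mathbb P$-a.s. on $\{\mathsf R<\infty\}$.

**Step 4: the alternative.** Suppose $G_j$ occurs and the budget is not spent. Then
$$\|\check\theta_{T_j}-\theta^\star\|\ge\langle\xi,\theta_j-\check\theta_{T_j}\rangle-\delta_j\ge(1-o(1))\rho .$$
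If this happens infinitely often, then $\mathsf A\ge\zeta$.

Suppose instead that $G_j$ occurs and the budget is spent. Since $1-c\ge\rho^2/2$ and $\rho^2T_{j-1}=o(H)$,
$$\sum(1-\langle a_t,\theta_j\rangle)\ge(1-c)(\tau-T_{j-1})+cH\ge(1-o(1))\big(\rho^2\tau/2+H\big).$$
By (10), $1-\langle a,\theta_j\rangle\le(1+1/j)(1-\langle a,\theta^\star\rangle)+j\delta_j^2$, and $j\delta_j^2=o(\rho^2)$. With $z=\zeta\sqrt{\tau/T_j}\le\zeta$, it follows that
$$R_\tau\ge(1-o(1))\big(\rho^2\tau/2+H\big)\ge(1-o(1))(1-\varepsilon)^2\cdot\frac12\Big(z+\frac kz\Big)\sigma\sqrt{2\tau l_j}.$$
Here $l_j\ge L_\tau$. So if this happens infinitely often, then $\mathsf R\ge(1-\varepsilon)^2F(\zeta)$. This proves (9). ∎

## Appendix D. Proofs of Propositions 1–4

### D.1 Proof of Proposition 1

**Step 1: bounds up to logarithms.** From $W_t^2=O(\log t)$ and (8), $M_t=\widetilde O(1)$. Then (7) with $t'=0$ gives $1/\lambda_{t,d}=\widetilde O(t^{-1/2})$. Using (8) again, $M_t\to1$ and $\|a_t-\theta^\star\|^2=\widetilde O(t^{-1/2})$.

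**Step 2: the iterated logarithm.** Let $\Sigma_t=\operatorname{diag}(t,\sqrt t\,I_k)$. By Step 1, the matrix $\Sigma_t^{-1/2}\Lambda_t\Sigma_t^{-1/2}$ has trace $\widetilde O(1)$. The reciprocal of its determinant is also $\widetilde O(1)$, because $\det\Lambda_t\ge(t/d)\lambda_{t,d}^k$. So there is a deterministic $c$ such that, almost surely for large $j$,
$$j^{-c}\Sigma_{2^j}\preceq\Lambda_t\preceq j^{c}\Sigma_{2^j}\qquad(2^j\le t\le2^{j+1}).$$
Apply Lemma 2 with $V=j^{-c}\Sigma_{2^j}$ and $\delta=j^{-2}$. On this range $V_t\preceq2\Lambda_t$ and $\log(\det V_t/\det V)=O(\log j)$. The Borel–Cantelli lemma gives $W_t^2=O(L_t)=O(\beta_t^2)$. By (8),
$$\|a_{t+1}-\theta^\star\|^2\le C\beta_t^2/\lambda_{t,d}. \tag{11}$$

**Step 3: removing the logarithms.** Put $z_t=\lambda_{t,d}/\lambda_t^\star$ and $\underline z_t=\min(1,z_1,\dots,z_t)$. Summing (11) gives $\operatorname{tr}\widetilde\Lambda_t\le C\lambda_t^\star/\underline z_t$. With $t'=\lfloor t/2\rfloor$, Hadamard's inequality and the determinant bound of Step 2 give
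$$\det\Lambda_t\le(t+1)(C\lambda_t^\star/\underline z_t)^k,\qquad\det\Lambda_{t'}\ge(t'/d)(\underline z_t\lambda_{t'}^\star)^k .$$
Now (7) yields $z_t^{-2}\le C(1+\log(1/\underline z_t))$. If $\inf_tz_t=0$, this fails along the record times at which $z_t=\underline z_t\to0$. Hence $\inf_tz_t>0$, and (11) gives the second claim. ∎

### D.2 Proof of Proposition 2

**Step 1: an energy bound.** Consider the countable family of step functions $p:(0,1]\to\mathbb R^d$ with rational values on intervals $(s_{i-1},s_i]$ with rational endpoints. Define
$$Z^T_s(p)=\int_0^s\big(2p^\top dm^T-p^\top dA^T\,p\big).$$
With the predictable variables $\psi_t=\varrho^2p(t/T)^\top\phi_t$,
$$n_TZ_s^T(p)=\sigma^{-2}\sum_{t\le sT}(\psi_t\epsilon_t-\psi_t^2/2).$$
The exponential of this sum is a supermartingale. Ville's inequality gives $\mathbb P(\sup_sZ^T_s(p)\ge\kappa+\delta)\le e^{-n_T(\kappa+\delta)}$ for $\delta>0$.

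On the grid $T_j=\lceil e^{j/\log j}\rceil$ we have $L_{T_j}\sim\log j$, so these probabilities are summable. Almost surely, for every such $p$,
$$\limsup_j\,\sup_sZ_s^{T_j}(p)\le\kappa. \tag{12}$$
Fix a sample path on which (12) and Proposition 1 hold.

**Step 2: compactness.** Proposition 1 gives $\|x_t\|^2\le C\sqrt{T/t}$ for $t\le T$, and $a_{t,1}\to1$. Thus $(\mu^T)$ is tight, and the rounds $t\le\delta T$ contribute $O(\sqrt\delta)$ to $A^T$. Along a subsequence, $\mu^T\to\mu$ weakly and $A^T_s\to A_s$ for each $s$. The first marginal of $\mu$ is Lebesgue measure. The convergence of $A^T$ is uniform, since it is monotone with a continuous limit.

Take $p=\pm Me_i1_{(s_0,s_1]}$ in (12), with rational $M>0$. This gives
$$\limsup_j\sup_{s_0\le s\le s_1}|m^{T_j}_{s,i}-m^{T_j}_{s_0,i}|\le CM(\sqrt{s_1}-\sqrt{s_0})+\frac\kappa{2M}.$$
So $(m^{T_j})$ is asymptotically equicontinuous, and a further subsequence converges uniformly to a continuous $m$.

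Pass to the limit in (12) and optimize over multiples of $p$. We obtain $|\int p^\top dm|\le\sqrt\kappa\,\|p^\top\phi\|_{L^2(\mu)}$. By the Riesz representation theorem, there is $f$ with $\int f^2d\mu\le\kappa$ and $m_s=\int_0^s\phi f\,d\mu$.

For a general horizon $T\in(T_{j-1},T_j]$, both $T/T_j$ and $\lambda_T^\star/\lambda_{T_j}^\star$ tend to one. As the limits are continuous, $T$ and the next grid point yield the same limits.

**Step 3: the limit is a fluid path.** Let $t/T\to s>0$. Then $T^{-1}\Gamma^{-1}\Lambda_t\Gamma^{-1}\to A_s$. Proposition 1 gives $A_s\succeq\operatorname{diag}(0,C^{-1}\sqrt s\,I_k)$. Since $S_s$ is the Schur complement of the first entry of $A_s$, (F1) follows. Moreover,
$$\varrho^{-2}\Gamma(\bar\theta_t-\theta^\star)=\big(T^{-1}\Gamma^{-1}\Lambda_t\Gamma^{-1}\big)^{-1}\big(m^T_{t/T}-e_1/\lambda_T^\star\big)\to\hat p_s. \tag{13}$$

In both versions of LinUCB, $a_{t+1}$ maximizes $\langle a,\bar\theta_t\rangle+\beta_t'\|a\|_{\Lambda_t^{-1}}$, where $\beta_t'$ is $\beta_t$ or $\beta_t\|\bar\theta_t\|$. In either case $\beta_t'/(\sqrt T\varrho^2)\to\sqrt B$. For $a(z)=(\sqrt{1-\varrho^2\|z\|^2},\varrho z)$, locally uniformly in $z$,
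$$\frac{\langle a(z),\bar\theta_t\rangle+\beta_t'\|a(z)\|_{\Lambda_t^{-1}}-1}{\varrho^2}\to-\tfrac12\|z\|^2+\hat p_s^\top\phi(z)+\sqrt B\,\|\phi(z)\|_{A_s^{-1}} .$$
Every support point $(s,x)$ of $\mu$ with $s>0$ is a limit of atoms $((t+1)/T,x_{t+1})$, and $a_{t+1}=a(x_{t+1})$ for large $t$. This proves (F2).

The five limits in the proposition follow from $T^{-1}\Gamma^{-1}\Lambda_T\Gamma^{-1}\to A_1$, from (13) at $t=T$, and from the identity $(1-a_{t,1})(1+a_{t,1})=\varrho^2\|x_t\|^2$. ∎

### D.3 Proof of Proposition 3

We omit the index $s$ when it is clear. Write $g=\hat y-\bar x$ and $\ell=\lambda_{\min}(S)$.

**Step 1: the actions.** Let $x$ be a maximizer in (F2). Put $u=x-\bar x$ and $h_u=u-g$. Since $\|\phi(x)\|^2_{A^{-1}}=1/s+u^\top S^{-1}u$, the vector $u$ maximizes
$$-\tfrac12\|u-g\|^2+\sqrt{B(1/s+u^\top S^{-1}u)}.$$
With $\alpha=\sqrt{B/(1/s+u^\top S^{-1}u)}$, we claim that
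$$Sh_u=\alpha u,\qquad\|h_u\|_S^2=B-\alpha^2/s,\qquad0<\alpha\le\ell. \tag{14}$$
The two identities follow from the first-order condition. If $u\ne0$, the bound $\alpha\le\ell$ follows from Lemma 1, applied to $\alpha\|u'\|_{S^{-1}}^2-\|u'-g\|^2$ on $\{\|u'\|_{S^{-1}}=\|u\|_{S^{-1}}\}$. If $u=0$, it is the second-order condition.

**Step 2: the determinant.** For a.e. $s$, $S'=\int uu^\top d\mu_s$. Let $J=\log\det(S/\sqrt s)$ and $z=\alpha^2/s$. As $s\,u^\top S^{-1}u=B/z-1$,
$$sJ'=B\int(1/z-1)\,d\mu_s. \tag{15}$$
By (14), $z\le\ell^2/s\le e^{2J/k}$, so $sJ'\ge B(e^{-2J/k}-1)$. Suppose $J_{s_0}<0$. Then $J\le J_{s_0}$ on $(0,s_0]$, so $sJ'$ is bounded below there by a positive constant. This forces $J\to-\infty$ as $s\downarrow0$, contradicting (F1). Part (a) follows.

**Step 3: the potential and its initial value.** On the interval where $\mathcal E_s\le k$, define
$$\Psi_s=\max\big\{s^{-1/2}D_s(y)-E_s(p):E_s(p)\le K\big\}.$$
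Part (b) says that $\Psi_s\le k$. By (6),
$$\Psi_s=s^{-1/2}\operatorname{tr}S-\mathcal E+\max_{\|h\|_S^2\le K-\mathcal E}\big\{\sqrt s\,\|g+h\|^2-\|h\|_S^2\big\}. \tag{16}$$
Substituting $h=\sqrt{K-\mathcal E}\,S^{-1/2}\omega$ with $\|\omega\|\le1$ shows that the right side is locally Lipschitz in $(s,S,g,\mathcal E)$. So $\Psi$ is locally absolutely continuous.

We show that $\liminf_{s\downarrow0}\Psi_s\le k$. As $s\downarrow0$ we have $E_s(0)\to0$. Hence $\mathcal E\to0$, and $\hat y=o(s^{-1/4})$ by (6) and (F1). By (14),
$$g^\top h_u=u^\top(I-\alpha S^{-1})\,\alpha S^{-1}u\ge0 .$$
Since $x=\hat y+h_u$ and $\bar x=\hat y-g$, it follows that $\bar x^\top x\le\hat y^\top(\bar x+h_u)=o(s^{-1/2})$, uniformly over the actions. Integrating $(\|s\bar x\|^2)'=2s\int\bar x^\top x\,d\mu_s$ gives $\bar x=o(s^{-1/4})$. Therefore $g=o(s^{-1/4})$ and $\|u\|_S^2=B-z+o(1)$.

Let $H=\operatorname{tr}(S^2)/s$, so that $sH'=2\int\|u\|_S^2\,d\mu_s-H$. Together with (15),
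$$s\,(H-2J/B)'=k-H-2\int(z+1/z-2)\,d\mu_s+o(1)\le k-H+o(1).$$
By (F1), $H-2J/B$ is bounded. Since $\int_0ds/s$ diverges, $\liminf_{s\downarrow0}H\le k$. Combined with (a), this gives $S_s/\sqrt s\to I_k$ along some sequence $s\downarrow0$. By (16), $\Psi_s\to k$ along that sequence.

**Step 4: differentiating the potential.** It now suffices to prove that
$$\Psi_s'\le0\quad\text{for a.e. }s\text{ with }k<\Psi_s<1.01k, \tag{17}$$
because $\Psi$ then cannot cross any subinterval of $(k,1.01k)$ upward.

Fix such an $s$ at which $\Psi$ is differentiable, (F2) holds $\mu_s$-a.e., and the derivatives of $A$, $m$ and $E(0)$ are the corresponding $\mu_s$-integrals. The rescaling $(s',x,f)\mapsto(s'/s,\,s^{1/4}x,\,s^{1/2}f)$, with the measure divided by $s$, preserves fluid paths, $\mathcal E$ and $\Psi$. We may therefore assume $s=1$ and use left derivatives.

Let $p=(p_0,y)$ attain $\Psi_1$. Put $v=y-\bar x$, $h_v=v-g$ and $D=D_1(y)$. Then
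$$k+E_1(p)<D<2.5k .$$
The optimality conditions for (16) give
$$Sh_v=\gamma v,\qquad0<\gamma\le\min(1,\ell),\qquad E_1(p)=K\ \text{ if }\gamma<1. \tag{18}$$
Here $1/\gamma-1$ is the Lagrange multiplier. The bound $\gamma\le\ell$ follows from Lemma 1 if the constraint is active, and from the second-order condition otherwise.

Let $N=\ker(S-\gamma I)$. Since $Sg=(S-\gamma I)v$, we have $g\perp N$. So if $O$ is orthogonal and fixes $N^\perp$ pointwise, then $Ov$ is another maximizer with the same $D$ and $\gamma$.

Each maximizer is feasible at all earlier times. Its derivative therefore bounds $\Psi_1'$ from above. Averaging over a Haar-distributed $O$ gives
$$\Psi_1'\le\int G\,d\mu_1-\frac D2,\qquad G(x)=\mathbb E_O\Big[\|u-Ov\|^2-\big(f-\hat p^\top\phi-u^\top Oh_v\big)^2\Big].$$
We prove that $G(x)\le D/2$ for every maximizer $x$ in (F2).

**Step 5: preliminary estimates.** From (14) and (18), $\|u\|^2\ge\|h_u\|_S^2/\alpha$ and $\|v\|^2\ge\|h_v\|_S^2/\gamma$. Using (a) and $B=k/2+1$,
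$$\|v\|^2\le D-k,\qquad\|v\|^2-\|u\|^2\le D-3k/2\quad\text{if }\alpha\le1. \tag{19}$$

Let $X=(\|h_u\|_S^2-\|h_v\|_S^2)/\ell$, and suppose for the rest of this step that $\gamma<1$. Then $D>2.49k$ and $\|h_v\|_S^2=K-\mathcal E\ge0.49k$. Consequently
$$X\le\frac{1+0.01k-\alpha^2}{\ell},\qquad\operatorname{tr}S+\frac{0.49k}{\ell}<2.5k .$$
Together with $\det S\ge1$, this bounds $\ell$ from below:

- for $k=1$, we have $\ell\ge1$;
- for $k=2$, we have $\operatorname{tr}S\ge\ell+1/\ell$, so $\ell\ge0.43$;
- for $k\ge3$, we have $\operatorname{tr}S\ge k$, so $\ell\ge0.32$.

Substituting these values shows that, whenever $\gamma<1$,
$$D/2>1.245k,\qquad X\le1.2k,\qquad X\le0.98k\ \text{ if }\alpha=\ell. \tag{20}$$

**Step 6: three cases.** In an eigenbasis of $S$ with eigenvalues $\nu_i\ge\max(\alpha,\gamma)$, equations (14) and (18) give
$$(\nu_i-\alpha)u_i=\nu_ig_i=(\nu_i-\gamma)v_i. \tag{21}$$
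In the first two cases we drop the negative term of $G$. The bounds there apply equally to each $Ov$.

*Case 1: $\alpha<\gamma$.* By (21), each $u_i$ equals $v_i$ times a number in $[0,1]$. By (19),
$$\|u-v\|^2\le\|v\|^2-\|u\|^2\le D-3k/2\le D/2 .$$

*Case 2: $\alpha>\gamma$.* Each $(h_v)_i$ equals $(h_u)_i$ times $\frac\gamma\alpha\cdot\frac{\nu_i-\alpha}{\nu_i-\gamma}\in[0,1]$. Hence $\|u-v\|^2\le\|h_u-h_v\|_S^2/\ell\le X$. If $\gamma=1$, then $\ell\ge\alpha>1$, so $X\le k/2<D/2$. If $\gamma<1$, then $X<D/2$ by (20).

*Case 3: $\alpha=\gamma$.* By (21), $u$ and $v$ agree on $N^\perp$. If $N=\{0\}$, then $G\le0$. Otherwise $\ell=\alpha=\gamma$. Let $P$ and $Q$ be the squared lengths of the projections of $u$ and $v$ onto $N$. These are also the projections of $h_u$ and $h_v$.

The average of $\|u-Ov\|^2$ is $P+Q$, and the variance of $u^\top Oh_v$ is $PQ/\dim N$. Therefore
$$G\le P+Q-\frac{PQ}k=k+\frac{(k-P)(Q-k)}k .$$
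We also have $P-Q=X$, and (19) gives $Q\le D-k$ and $Q-P\le D-3k/2$. If $\gamma=1$, then $P\le\|h_u\|_S^2=k/2$.

Suppose $D\le2k$. Then $\gamma=1$ and $Q\le k$. So $G\le Q+\frac k2(1-Q/k)=(k+Q)/2\le D/2$.

Suppose $D>2k$. We need only treat $(k-P)(Q-k)>0$, which leaves two possibilities.

- If $P<k<Q$, put $q=Q-k$ and $q_0=D-2k$. Then $q\le q_0\le k/2$ and $k-P\le q_0+k/2-q$. Hence
$$(k-P)q\le kq_0/2-(q_0-q)(k/2-q)\le kq_0/2,$$
and $G\le k+q_0/2=D/2$.
- If $Q<k<P$, then $\gamma<1$. By (20), $G\le k+X^2/(4k)\le1.2401k<D/2$.

This proves (17), and with it (b).

**Step 7: part (c).** Replace $f$ by $p^\top\phi$ at times up to $s$. This leaves $m$ unchanged, so the pair remains a fluid path, now with $E_s(p)=0$. Part (b) gives $\operatorname{tr}S_s+s\|y-\bar x_s\|^2\le k\sqrt s$. By (a) and the equality case of the AM–GM inequality, $S_s=\sqrt s\,I_k$ and $\bar x_s=y$. ∎

### D.4 Proof of Proposition 4

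Let $p=(-\|y\|^2,y)$ and choose $\kappa'\in(\|y\|^2,\kappa)$. Take $T=T_j=j!$, so that $n_T\sim\kappa^{-1}\log j$.

**Step 1: noise that imitates $p$.** Let $\tau$ be the largest $t\in[T_{j-1},T]$ such that
$$\frac1T\sum_{T_{j-1}<i\le t}(p^\top\phi_i)^2\le\kappa',\qquad\frac1T\sum_{T_{j-1}<i\le t}\|\phi_i\|^2\le\sqrt{n_T}. \tag{22}$$
The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$. Define
$$\widetilde m_t=\frac1{\lambda_T^\star}\sum_{T_{j-1}<i\le t\wedge\tau}\phi_i\big(\epsilon_i-\varrho^2p^\top\phi_i\big),\qquad G_j=\Big\{\max_{t\le T}\|\widetilde m_t\|\le n_T^{-1/4}\Big\}.$$
Condition on $\mathcal F_{T_{j-1}}$, and let $\mathbb Q$ shift the conditional mean of $\epsilon_i$ to $\varrho^2p^\top\phi_i$ for $T_{j-1}<i\le\tau$. Under $\mathbb Q$, $\widetilde m$ is a martingale with $\mathbb E\|\widetilde m_T\|^2\le1/(2\sqrt{n_T})$. Doob's inequality gives $\mathbb Q(G_j)\ge1/2$. On $G_j$,
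$$\log\frac{d\mathbb Q}{d\mathbb P}\le n_T\big(2p^\top\widetilde m_T+\kappa'\big)=(\kappa'/\kappa+o(1))\log j .$$
Thus $\mathbb P(G_j\mid\mathcal F_{T_{j-1}})\ge j^{-\kappa'/\kappa-o(1)}$. By (M1), $G_j$ occurs infinitely often.

**Step 2: identifying the limit.** Among these $j$, pass to a subsequence as in Proposition 2 with $\tau/T\to s_*$. Since $T_{j-1}/T\to0$, the limit satisfies $m_s=A_sp$ for $s\le s_*$. Proposition 3(c) gives $S_s=\sqrt s\,I_k$ and $\bar x_s=y$ for $0<s\le s_*$. Because $p^\top\phi(y)=0$,
$$p^\top A_{s_*}p=\|y\|^2\sqrt{s_*}<\kappa' ,$$
and this also holds when $s_*=0$.

If $s_*<1$, one of the constraints in (22) fails at time $\tau+1$. The second cannot fail for large $j$, because $\operatorname{tr}A_1^T=O(1)$. Failure of the first would give $p^\top A_{s_*}p\ge\kappa'$, a contradiction. Hence $s_*=1$ and $\hat p_1=p$, which proves the proposition. ∎
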